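\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rmk}[Thm]{Remark}
\numberwithin{equation}{section}
\def\bbR{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\TC{\mathsf{TC}^0}
\def\NC{\mathsf{NC}^1}

\title{Fixed-Depth Neural Networks for Scalar Conservation Laws with Random Data: An Inflection Point of an Analytic Flux Rules Out Polynomial Size unless $\TC=\NC$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Deep learning solvers for conservation laws with random uncertainties often represent the solution by a network with only a few hidden layers. We ask for which equations such networks can overcome the curse of dimensionality in the random space. We consider scalar laws with analytic flux in a fixed space dimension, with BV initial data that are affine in $s$ parameters. If the flux is an affine function plus a convex function times a fixed vector, ReLU networks with three hidden layers reach $L^1$ error $\epsilon$ with size polynomial in $s$ and $1/\epsilon$. We prove that for every other analytic flux no fixed depth does so, unless the non-uniform circuit classes $\TC$ and $\NC$ coincide. This remains true when the error is only averaged over independent Bernoulli parameters, and it covers the one-dimensional cubic and Buckley--Leverett equations. For monotone networks approximating the primitive of a one-dimensional solution, we prove the same dichotomy without any complexity hypothesis, with a lower bound $\exp(s^c)$ at accuracy $s^{-C}$. The proofs show that contact discontinuities near an inflection point act as logic gates. The entropy solution therefore evaluates Boolean formulas of logarithmic depth, and the answer can be read with inverse polynomial accuracy.
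\end{abstract}

\section{Introduction}

Uncertainty quantification for conservation laws faces two difficulties at once. The solutions contain shocks \cite{Daf}, and they depend on many random inputs. Polynomial expansions in the random variables suffer from both. Deep neural networks (DNNs) are an attractive alternative, because one network can represent the solution in the physical and the random variables together.

Chen, Jin and Lyu \cite{CJL} train such a network on the residual of a discontinuous Galerkin scheme. Their method, D2GM, is formulated for a general flux. It is tested on linear equations and on Burgers' equation, with four or six hidden layers and up to $200$ random variables. Its convergence proof uses universal approximation and gives no bound on the size of the network. One would like to know whether networks of this kind, with fixed depth and moderate size, can represent the solutions of a general conservation law.

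De Ryck and Mishra \cite{DM} proved that networks of polynomial size exist for one-dimensional scalar laws. They emulate the Lax--Friedrichs scheme with one layer per time step, so their depth grows like $\epsilon^{-2}$. Constructions of fixed depth have used extra structure. Darbon, Langlois and Meng \cite{DLM,DaM} build networks from the Hopf and Lax--Oleinik formulas, and Rim and Welper \cite{RW} treat convex fluxes with five layers. Cao, Li and Li \cite{CLL} obtain rates for piecewise smooth solutions without random variables. On the negative side, there are depth separations for reduced networks \cite{RVBP} and for specially built functions \cite{GIJK}, lower bounds for operator learning \cite{LS}, and hardness results for computing with given networks \cite{FGZ}. These results do not decide whether a fixed depth is enough for a given non-convex equation, such as $u_t+(u^3)_x=0$.

In this work we answer the question for all analytic scalar fluxes, under the standard conjecture $\TC\ne\NC$. The conjecture says that some Boolean formulas of logarithmic depth cannot be evaluated by threshold circuits of constant depth and polynomial size. Say that a flux is of \emph{Burgers type} if it is an affine function plus a convex function times a fixed vector. For BV data that are affine in $s$ parameters, we prove the following:
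\begin{itemize}
\item For a flux of Burgers type, three hidden ReLU layers and size $Cs\epsilon^{-C}$ give $L^1$ error $\epsilon$ (Theorem \ref{upper}). This is the easy half.
\item For every other analytic flux, networks of fixed depth and size polynomial in $s$ and $1/\epsilon$ would imply $\TC=\NC$, even if the error is averaged over Bernoulli parameters (Theorem \ref{lower} and Corollary \ref{dichotomy}). This is the main result. It concerns representation, so it holds whatever the loss function and the optimizer.
\item For monotone networks that approximate the primitive of a one-dimensional solution, the dichotomy is unconditional (Theorem \ref{monotone}).
\end{itemize}
The fluxes tested in \cite{CJL} are all of Burgers type.

The lower bounds come from a resonance. For the cubic flux, a hump in the primitive of $u$ decays like $t^{-1/8}$. A much smaller dip on its left decays at the same rate, and it reduces the strength of the hump linearly in $\log t$. A weak wave can therefore switch off a strong one. This gives amplification relative to the natural decay, although the evolution is a contraction. We use it to build a NOR gate that restores the quality of its inputs and changes all scales by constant factors only.

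The contact discontinuities that we use were described by Ballou \cite{Bal} and Dafermos \cite{Daf85}, and parametrizing them by the state is the classical hodograph device. Roos \cite{Roos} proved a different dichotomy with the same borderline: without convexity or concavity, viscosity solutions need not be given by global characteristics. The use of threshold circuits to limit fixed-depth networks is also well established \cite{MS,VS}. The new ingredient here is the construction of the gates.

Section \ref{sec:setting} describes the networks and the equations, and lists the known results that we use. Section \ref{sec:gates} constructs the gates. Section \ref{sec:main} proves the upper and lower bounds, and Section \ref{sec:conclusion} concludes.

\section{Networks for conservation laws with random data}\label{sec:setting}

\subsection{Deep neural network}
A network with $L$ hidden layers is a composition of $L+1$ affine maps, with the ReLU function $z_+=\max(z,0)$ applied componentwise between them. Its \emph{size} is the least integer $S$ such that it has at most $S$ nonzero weights and biases, all of modulus at most $2^S$.

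\subsection{Conservation law and error}
Fix $d\ge1$ and a flux $f$ with values in $\bbR^d$, analytic in a neighborhood of $[-1,1]$. Let $u$ be the entropy solution of
\begin{equation}\label{cl}
u_t+\nabla_x\cdot f(u)=0,\qquad u(0,x,\omega)=\bar u(x)+\sum_{j=1}^s\omega_j\psi_j(x),\qquad x\in\bbR^d,\ \omega\in[0,1]^s .
\end{equation}
The data are \emph{admissible} if, for every $\omega$, they are bounded by $1$ and have total variation at most $1$ on every unit cube. The error of a network $\cN(x,\omega)$ is
\[
e(\omega)=\|\cN(\cdot,\omega)-u(1,\cdot,\omega)\|_{L^1([0,1]^d)}.
\]
The flux is of Burgers type if $f(u)=a_0+u\,a_1+g(u)\,a_2$ on $[-1,1]$, with $a_i\in\bbR^d$ and $g$ convex. For $d=1$ this means that $f$ is convex or concave.

\begin{Lem}\label{inflection}
If $f$ is not of Burgers type, there are $\nu\in\bbR^d\setminus\{0\}$, $u_*\in(-1,1)$, $c_f\in\bbR$ and an odd $m\ge3$ such that
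\[
\nu\cdot\big(f(u_*+p)-f(u_*)\big)=c_fp+G(p),\qquad G(p)=p^m+O(p^{m+1}).
\]
\end{Lem}
\begin{proof}
The values of $f''$ do not lie on one ray from the origin. Hence $\nu\cdot f''$ takes both signs for some $\nu$. By analyticity it has a zero $u_*$ of odd order. Multiplying $\nu$ by a nonzero constant normalizes the leading coefficient.
\end{proof}

\subsection{The equation for the primitive}
In one dimension, entropy solutions are the space derivatives of Lipschitz viscosity solutions of
\begin{equation}\label{hj}
U_t+G(U_x)=0 .
\end{equation}
We use this correspondence and the following standard facts \cite{CL,Daf,KR}, where $G\in C^1$, $G(0)=0$ and $G'\ge0$.
\begin{itemize}
\item[(P1)] The comparison principle holds. Adding a constant preserves solutions, and slopes stay between their initial bounds.
\item[(P2)] Information travels only to the right. Thus comparison holds on each half-line $x\le x_0$ without a boundary condition. In particular it applies to barriers that are Lipschitz only on such half-lines.
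\item[(P3)] A sum of solutions is a solution as long as their supports stay apart.
\item[(P4)] Solutions for two fluxes $G,\tilde G$ with the same $M$-Lipschitz data differ after time $t$ by at most $t\max_{|p|\le M}|G-\tilde G|$.
\item[(P5)] A continuous, piecewise classical solution is a viscosity solution if each jump of $U_x$ satisfies Oleinik's chord condition.
\end{itemize}

\subsection{Circuits}
A \emph{formula} has binary AND and OR gates, with negations only at the inputs. The class $\NC$ consists of the families of Boolean functions of $n$ bits that have formulas of depth $O(\log n)$. The class $\TC$ consists of those that have circuits of constant depth and polynomial size made of majority and negation gates, called threshold circuits. Both classes are non-uniform, and $\TC\subseteq\NC$. We need three known results.
\begin{itemize}
\item[(C1)] Iterated addition, multiplication and comparison of binary numbers are in $\TC$ \cite{CSV}.
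\item[(C2)] The \emph{word problem} asks whether a product of $n$ permutations of five letters is the identity. If it is in $\TC$, then $\TC=\NC$ \cite{Bar}.
\item[(C3)] A monotone threshold circuit has gates $\mathbf 1[\sum w_iz_i\ge\theta]$ with $w_i\ge0$. For each $k$ there is $c>0$ such that, for infinitely many $s$, some function of $s$ bits has a negation-free AND/OR circuit of unbounded fan-in, depth $k+1$ and size $O(s)$, while its monotone threshold circuits of depth $k$ need $\exp(s^c)$ gates \cite{HG}.
\end{itemize}

\section{Logic gates near an inflection point}\label{sec:gates}

Fix an odd $m\ge3$. Constants depend only on $m$ unless stated otherwise, and $a\asymp b$ means that $a/b$ lies between two positive constants. Until Proposition \ref{gate} we take $G(p)=p^m$, so that $-U$ is a solution whenever $U$ is.

\subsection{Exact solutions}
Let $\mu\in(0,1)$ be the root of $m\mu^{m-1}(1+\mu)=1+\mu^m$. For $p>0$, the chord of $G$ over $[-\mu p,p]$ is tangent at $-\mu p$ and lies above the graph. So the jumps from $p$ to $-\mu p$, and from $-p$ to $\mu p$, are admissible. Put
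\[
\alpha=\frac{\mu}{1+\mu}<\frac12,\qquad \beta=\frac{1-\alpha}{m-\alpha}<\frac13,\qquad \Lambda=\max\Big(6,\frac\mu{1-\mu}\Big).
\]
The centered rarefaction is the solution
\[
F(t,x)=\max_{p\ge0}\,(px-p^mt)=\mathrm{const}\cdot x_+^{m/(m-1)}\,t^{-1/(m-1)} .
\]

Let $J\le3$. Take $b_{-1}=b_0=0$, a constant $b_1>0$, and polynomials $b_j(\tau)$, $2\le j\le J$, with
\begin{equation}\label{ode}
b_j'=-\alpha\, b_{j-1}.
\end{equation}
The number $b_j$ will be the strength of the $j$th wave, and $\tau$ will be a logarithmic time. Call $\tau$ \emph{regular for $j$} if $b_i(\tau)\ge\Lambda b_{i-1}(\tau)$ for all $1\le i\le j$. By \eqref{ode}, all smaller $\tau$ are then regular too. Define
\[
p_j=\mu^je^{-\tau},\qquad \xi_j=\alpha\mu^{-j}e^{(1-\alpha)\tau}(b_j+b_{j-1}),\qquad
t_j(\tau)=\frac{\xi_j-\xi_{j-1}}{m\,(p_{j-1}^{m-1}-p_j^{m-1})}.
\]

\begin{Lem}\label{cascade}
Suppose that for each $1\le j\le J$ some $\tau$ regular for $j$ has $t_j(\tau)\ge T$. Then there are a solution $Y$ on $0<t\le T$ and curves $0<\sigma_1(t)<\dots<\sigma_J(t)<\sigma_{J+1}=\infty$ with these properties.
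\begin{itemize}
\item[(a)] $Y=F$ for $x\le\sigma_1$. For $\sigma_j<x<\sigma_{j+1}$,
\[
F_x(t,x-\sigma_j)\le(-1)^jY_x(t,x)\le F_x(t,x).
\]
In particular $|Y|\le F$. To the left of $\sigma_J$, $Y$ agrees with the solution built from $b_1,\dots,b_{J-1}$.
\item[(b)] At $t=t_j(\tau)$, with $\tau$ regular for $j$,
\[
t\asymp e^{(m-\alpha)\tau}b_j(\tau),\qquad \sigma_j\asymp b_j(\tau)^{1-\beta}t^\beta,\qquad(-1)^{j-1}Y(t,\sigma_j)\asymp F(t,\sigma_j).
\]
\item[(c)] If $J$ is odd, replacing $Y$ by $\max(Y,0)$ on $x>\sigma_J$ gives a solution $Y^+$, which vanishes for $x\ge2\sigma_J$.
\end{itemize}
\end{Lem}

We call $Y$ a \emph{$J$-cascade}.

\begin{proof}
The planes $\Pi_j(\tau)=(-1)^j(p_jx-p_j^mt-e^{-\alpha\tau}b_j)$ solve \eqref{hj}. By \eqref{ode}, $\partial_\tau\Pi_j$ vanishes on the line
\[
\Gamma_j(\tau):\quad x=mp_j^{m-1}t+\xi_j .
\]
The lines $\Gamma_{j-1}(\tau)$ and $\Gamma_j(\tau)$ meet at time $t_j(\tau)$. Let $\sigma_j$ be the curve traced by the meeting point. The choice of $\mu$ and $\alpha$ gives $p_j^m+p_{j-1}^m=mp_j^{m-1}(p_j+p_{j-1})$ and $p_j+p_{j-1}=p_j/\alpha$. Hence
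\[
(-1)^j(\Pi_j-\Pi_{j-1})=\frac{p_j}{\alpha}\,(x-mp_j^{m-1}t-\xi_j),
\]
so the two planes agree on $\sigma_j$.

Write $q_j=b_j+(1-\mu)b_{j-1}-\mu b_{j-2}$ and $q_0=0$. Then
\[
t_j=\frac{\alpha\,\mu^{-j-(j-1)(m-1)}}{m(1-\mu^{m-1})}\,e^{(m-\alpha)\tau}q_j,\qquad q_j'=-\alpha q_{j-1}.
\]
For regular $\tau$ we have $b_j\le q_j\le2b_j$ and $q_j\ge3q_{j-1}$. Thus $t_j'>0$ and $t_j>t_{j-1}$, where $t_0=0$. The curve $\sigma_j$ tends to the origin as $\tau\to-\infty$.

Differentiate $\Pi_j=\Pi_{j-1}$ along $\sigma_j$. Both $\tau$-derivatives vanish there, so $\sigma_j'(t)=mp_j^{m-1}$. Hence $\sigma_j$ is strictly concave and its tangents are the lines $\Gamma_j(\tau)$. Their forward halves foliate the region $x>\sigma_j(t)$. Assigning the value $\Pi_j(\tau)$ on $\Gamma_j(\tau)$ defines a classical solution there, with slope $(-1)^jp_j$. For $j=0$ the same rule gives $F$.

Since $t_{j+1}>t_j$, the curve $\sigma_{j+1}$ lies in the region $x>\sigma_j$. Let $Y$ be the $j$th classical solution between $\sigma_j$ and $\sigma_{j+1}$, and $F$ to the left of $\sigma_1$. It is continuous and its jumps of slope are admissible, so it is a solution by (P5).

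The intercepts of the tangents to $\sigma_j$ at times before $t$ lie in $(0,\sigma_j(t))$. This gives (a). The formulas above give $t_j\asymp e^{(m-\alpha)\tau}b_j$ and $\sigma_j\asymp e^{(1-\alpha)\tau}b_j$, and hence $F(t,\sigma_j)\asymp e^{-\alpha\tau}b_j$. Also $p_{j-1}^mt_j\ge e^{-\alpha\tau}b_j/(2m)$, so
\[
(-1)^{j-1}Y(t,\sigma_j)\ge(m-1)p_{j-1}^mt_j-e^{-\alpha\tau}b_{j-1}\ge\tfrac16e^{-\alpha\tau}b_j .
\]
This proves (b). In (c), $Y(t,\sigma_J)>0$, and the new jump goes from a negative slope to $0$. It is admissible because $G$ is concave on $p\le0$. The bound on the support follows from (a).
\end{proof}

Let $Z_b$ be the solution $Y^+$ with $J=1$ and $b_1=b$. It exists for all $t>0$, and its curve is $\sigma_1=\rho\, b^{1-\beta}t^\beta$ for a constant $\rho$. It is a hump: $0\le Z_b\le F$, it equals $F$ on $[0,\sigma_1]$, it is largest at $\sigma_1$, and it vanishes outside $[0,2\sigma_1]$. Consequently
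\begin{equation}\label{cover}
V\le F(t,\cdot)\ \text{ and }\ V\le0\text{ on }[\rho b^{1-\beta}t^\beta,\infty)\quad\Longrightarrow\quad V\le Z_b(t,\cdot).
\end{equation}
In particular $Z_b\le Z_{b'}$ whenever $b'\ge3b$.

For $T,B>0$ define the rescaling
\begin{equation}\label{scale}
(\cR_{T,B}U)(t,x)=H^{-1}U(Tt,Xx),\qquad X=B^{1-\beta}T^\beta,\quad H=(X^m/T)^{1/(m-1)} .
\end{equation}
It preserves solutions and fixes $F$, and its parameters multiply under composition. It maps the cascade with coefficients $b_j(\tau)$ to the cascade with coefficients $b_j(\tau+\tau_0)/B$, where $\tau_0=\log(T/B)/(m-\alpha)$. In particular $\cR_{T,B}Z_b=Z_{b/B}$.

The next lemma places a cascade above any function that is nearly below $-Z_1$.

\begin{Lem}\label{capture}
There are $c_1\in(0,1]$ and $C$ such that the following holds for small $\delta>0$. If $V\le F(1,\cdot)$ and $V\le\delta-Z_1(1,\cdot)$, then $V\le Y(1,\cdot)$ for the $2$-cascade with $b_1=C\delta^{1-\alpha/m}$ and $b_2(0)=c_1$.
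\end{Lem}
\begin{proof}
We omit the argument $t=1$. For fixed $c_1$ and small $b_1$ we have $\sigma_2\asymp c_1^{1-\beta}$. Fix $c_1$ so that $2\sigma_2\le\rho$. Since $F(\sigma_1)\asymp b_1^{m/(m-\alpha)}$, we can choose $C$ so that $F(\sigma_1)\ge\delta$.

For $x\le\sigma_1$ we have $Y=F\ge V$. Lemma \ref{cascade}(a) gives $Y\ge2F(\sigma_1)-F\ge\delta-F$ on $[\sigma_1,\sigma_2]$, and
\[
Y(x)\ge\delta-F(\sigma_2)+F(x-\sigma_2)\qquad(x\ge\sigma_2).
\]
Hence $Y\ge\delta-F=\delta-Z_1$ on $[\sigma_1,\rho]$, and $Y\ge\delta$ for $x\ge\rho$.
\end{proof}

\subsection{An inverter}
Let $V$ be Lipschitz with $|V|\le Z_1(1,\cdot)$. We say that
\begin{itemize}
\item $V$ is \emph{$\eta$-flat} if $|V|\le Z_\eta(1,\cdot)$;
\item $V$ is an \emph{$(\eta,c)$-valley} if $V\le Z_\eta(1,\cdot)$, and $V\le Y(1,\cdot)$ for some $2$-cascade with $b_1\le\eta^{1.2}$ and $c\le b_2(0)\le1$;
\item $V$ is an \emph{$(\eta,c)$-peak} if $-V$ is an $(\eta,c)$-valley.
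\end{itemize}
Place a large hump to the right of $V$. We show that a valley destroys the hump, that a flat input lets it survive, and that in both cases the parameter $\eta$ improves.

\begin{Lem}\label{inverter}
There are constants $R\ge2\rho+1$, $C_1\ge1$ and $c_0>0$ with the following property. Let $c\in(0,1]$, let $\eta$ be small depending on $c$, and put
\[
\lambda=\eta^{-1.1},\qquad B=C_1\lambda,\qquad T=\exp(\eta^{-1.15}),\qquad\eta'=\eta^{1.05}.
\]
For $r\in[0,1]$ and $V$ as above, let $U$ be the solution with
\[
U(1,x)=V(x)+Z_\lambda(1+r,x-R).
\]
Then $|U|\le Z_B$ for $t\ge1$. The function $\hat V=(\cR_{T,B}U)(1,\cdot)$ is $\eta'$-flat if $V$ is an $(\eta,c)$-valley. It is an $(\eta',c_0)$-peak if $V$ is $\eta$-flat.
\end{Lem}

\begin{proof}
A cascade in the definition of a valley has $c/2\le b_2\le2$ for $|\tau|\le\eta^{-1.15}$. So $\sigma_2(1)$ is bounded by a constant independent of $c$. Choose $R\ge2\rho+1$ at least twice that constant. The two summands of $U(1,\cdot)$ have disjoint supports, contained in $[0,C\lambda^{1-\beta}]$, and $|U(1,\cdot)|\le F(1,\cdot)$. By \eqref{cover} and comparison, $|U|\le Z_B\le F$ for a suitable $C_1$.

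\emph{Valley input.} Let $Y$ be the $2$-cascade above $V$. The function $F(1,\cdot)$ is superadditive on $x\ge0$, and $R\ge2\sigma_2(1)$. So for $x\ge R$,
\[
Y(1,x)\ge-F(1,\sigma_2)+F(1,x-\sigma_2)\ge F(1,x-R)\ge U(1,x).
\]
Thus $U(1,\cdot)\le Y(1,\cdot)$ everywhere.

Add a third coefficient with $b_3(0)=C_2\lambda$. Then $t_3(0)>1$. At time $1$ the third curve therefore has parameter $\tau<0$, where $b_3\ge C_2\lambda$. For large $C_2$, the point $\sigma_3(1)$ lies to the right of the support of $U(1,\cdot)$. By Lemma \ref{cascade}(a) and (c), $U(1,\cdot)$ lies below the truncated $3$-cascade $Y^+$.

For $0\le\tau\le\eta^{-1.15}$ we have $c/2\le b_2\le1$. By \eqref{ode}, $b_3$ falls to the value $\Lambda$ at some
\[
\tau_*\le 2C_2\lambda/(\alpha c)=o(\eta^{-1.15}).
\]
This $\tau_*$ is regular for $3$. The time $T_*=t_3(\tau_*)$ satisfies $1<T_*\le T\le t_2(\eta^{-1.15})$, so $Y^+$ exists up to $T_*$. By comparison, $U(T_*,x)\le0$ for $x\ge2\sigma_3(T_*)\asymp T_*^\beta$. Then \eqref{cover} gives $U\le Z_C$ for $t\ge T_*$. Also $U\ge-Z_1$, because the added hump is nonnegative. Hence $|\hat V|\le Z_{C/B}(1,\cdot)$ for a suitable $C$, and $C/B\le\eta'/3$.

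\emph{Flat input.} Define $t_*$ by $2\rho\,\eta^{1-\beta}t_*^\beta=R-1$. Up to time $t_*$, the solution with data $V$ is bounded by $Z_\eta$ and stays to the left of $R-1$. By (P3), $U$ is the sum of that solution and $Z_\lambda(t+r,x-R)$.

Apply $\cR_{t_*,\lambda}$, whose length scale is $X\asymp(\lambda/\eta)^{1-\beta}$. At time $1$ the result differs from $Z_1(1+r/t_*,\,\cdot-R/X)$ by at most $Z_{\eta/\lambda}(1,\cdot)\le C/X$. Since $\beta<1/3$, we have $1/t_*\le\eta^{3(1-\beta)}\le C/X$. As $Z_1$ is Lipschitz for $t\ge1$,
\[
(\cR_{t_*,\lambda}U)(1,\cdot)\ge Z_1(1,\cdot)-C/X .
\]
By Lemma \ref{capture}, $-\cR_{t_*,\lambda}U$ lies at time $1$ below a $2$-cascade with $b_2(0)=c_1$ and
\[
b_1\le CX^{-(1-\alpha/m)}\le C(\eta/\lambda)^{(m-1)/m}\le C\eta^{1.4}.
\]
This cascade has $b_2\ge c_1/2$ for $\tau\le\eta^{-1.15}$. It therefore exists, and remains a barrier, up to time $T$.

Now apply $\cR_{T/t_*,C_1}$. This shifts $\tau$ by a number in $[0,\eta^{-1.15}]$ and divides the coefficients by $C_1$. So $-\hat V$ lies below a $2$-cascade with
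\[
b_1\le C\eta^{1.4}\le(\eta')^{1.2},\qquad c_0:=\frac{c_1}{2C_1}\le b_2(0)\le1 .
\]
Finally, $U\ge-Z_\eta$ gives $-\hat V\le Z_{\eta/B}(1,\cdot)\le Z_{\eta'}(1,\cdot)$.
\end{proof}

\subsection{A NOR gate}
Put $A=4\rho+F(1,\rho)+4$, and fix $y_0\ge1$ with $F(1,y_0)\ge A$. For small $\eta$ we have $Z_\eta(1,\cdot)\le C\eta$. By Lemma \ref{cascade}(a) and (b), there is $c_*\in(0,1)$ such that every $(\eta,c_0)$-peak with small $\eta$ is at least $2c_*$ on some interval of length $c_*$.

The next lemma converts bounds in the maximum norm into inputs for the inverter.

\begin{Lem}\label{entry}
There are $\kappa,c',B_0>0$ such that the following holds for small $\eta$, with $T_0=\eta^{1-m}$. Let $U(1,\cdot)=V$ be Lipschitz and supported in $[y_0,y_0+4A]$, with $-A\le V\le\eta$. Then $|U|\le Z_{B_0}$ for $t\ge1$, and $(\cR_{T_0,B_0}U)(1,\cdot)$ is
\begin{itemize}
\item[(i)] $\eta^\kappa$-flat, if $V\ge-\eta$;
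\item[(ii)] an $(\eta^\kappa,c')$-valley, if $V\le-c_*$ on an interval of length $c_*/2$.
\end{itemize}
\end{Lem}

\begin{proof}
We have $|V|\le F(1,\cdot)$. By \eqref{cover}, any $B_0\ge2$ with $\rho B_0^{1-\beta}\ge y_0+4A$ gives $|U|\le Z_{B_0}$.

Next, $V\le\eta F(1,\cdot)=F(T_0,\cdot)$ and $T_0^\beta=\eta^{-(1-\alpha)(1-\beta)}$. So \eqref{cover} gives $V\le Z_b(T_0,\cdot)$ with $b=C\eta^{1-\alpha}$. By comparison and \eqref{cover} again,
\[
U(T_0,\cdot)\le Z_b(2T_0-1,\cdot)\le Z_{Cb}(T_0,\cdot).
\]
In case (i) the same argument applies to $-U$, which proves flatness.

In case (ii), there are a constant $b'\in(0,1]$ and a point $y\in[y_0,y_0+4A]$ with $V\le\eta-Z_{b'}(1,\cdot-y)$. Hence $U(T_0,\cdot)\le\eta-Z_{b'}(T_0,\cdot-y)$. The rescaling $\cR_{T_0,b'}$ has $X\asymp T_0^\beta$ and $H=\eta X^{m/(m-1)}$. Therefore
\[
(\cR_{T_0,b'}U)(1,\cdot)\le C/X-Z_1(1,\cdot).
\]
Lemma \ref{capture} gives a $2$-cascade above this function, with $b_2(0)=c_1$ and with $b_1$ at most a positive power of $\eta$. After the further rescaling $\cR_{1,B_0/b'}$ we have $b_2(0)=(b'/B_0)(c_1+o(1))$. The claim follows for small enough $\kappa$ and $c'$.
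\end{proof}

A \emph{signal} is a Lipschitz function $V$ supported in $[0,A]$ with $|V|\le A$. Given $\eta<c_*/4$, it has
\begin{itemize}
\item \emph{value $0$} if $|V|\le\eta$;
\item \emph{value $1$} if $V\ge-\eta$ everywhere and $V\ge c_*$ on an interval of length $c_*$;
\item \emph{value $-1$} if $-V$ has value $1$.
\end{itemize}

\begin{Prop}\label{gate}
Put $y_1=y_0+1$ and $y_2=y_0+A+2$. There are constants $\eta\in(0,c_*/4)$, $T,X>1$, $\delta_0,M>0$, and a compactly supported Lipschitz function $W$ with $W'\in BV$, such that the following holds with $H=(X^m/T)^{1/(m-1)}$. Let $G\in C^1$ satisfy
\begin{equation}\label{close}
G(0)=0,\qquad G'\ge0,\qquad|G'(p)-mp^{m-1}|\le\delta_0\quad\text{for }|p|\le M .
\end{equation}
For $r\in[0,1]$, let $W_r$ be the evolution of $W$ under \eqref{hj} for time $r$. Then $W_r$ is supported in $[y_2+A+1,AX]$.

Let $V_1,V_2$ be signals with values in $\{0,-1\}$, and let $U$ solve \eqref{hj} with
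\[
U(1,x)=V_1(x-y_1)+V_2(x-y_2)+W_r(x).
\]
Then $U(t,\cdot)$ is supported in $[0,AX]$ for $1\le t\le T$, and $x\mapsto H^{-1}U(T,Xx)$ is a signal. Its value is $1$ if both inputs have value $0$, and is $0$ otherwise.
\end{Prop}

Condition \eqref{close} also holds for $-G(-p)$. So the statement remains true with $-W$ in place of $W$ and with all values negated.

\begin{proof}
\emph{Step 1: $G(p)=p^m$.} Let $V$ satisfy the hypotheses of Lemma \ref{entry}, in case (i) or (ii). Fix an odd $K$ with $1.05^K\kappa\ge2$. Apply Lemma \ref{entry}, and then apply Lemma \ref{inverter} $K$ times with alternating signs. All these applications are valid for small $\eta$.

Let $(T_k,B_k)$ be the accumulated rescaling after $k$ inverters, and let $X_k=B_k^{1-\beta}T_k^\beta$. In the original variables, the $k$th hump is
\[
(-1)^{k-1}Z_{a_k}(t+r,\,x-RX_{k-1}),\qquad a_k=B_k/C_1 .
\]
In the variables of the $k$th inverter, its time shift is $r/T_{k-1}\le1$, as that lemma requires. Define
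\[
W(x)=\sum_{k=1}^K(-1)^{k-1}Z_{a_k}(1,x-RX_{k-1}),\qquad T=T_K,\quad X=X_K .
\]

All humps are present from the start, but none of them acts too early. Indeed, the bounds $|U|\le Z_{B_k}$ show inductively that the solution containing $V$ and the first $k$ humps is supported in $[0,2\rho X_k]$ up to time $T_k$. The later humps lie in $x\ge RX_k$. So (P3) applies, and the lemmas describe the solution with data $V+W_r$.

This solution is supported in $[0,2\rho X]$ for $t\le T$. Its output $\hat V(x)=H^{-1}U(T,Xx)$ satisfies $|\hat V|\le F(1,\rho)\le A-1$. Since $K$ is odd, $\hat V$ is flat in case (ii) and is a peak in case (i), with first parameter at most $\eta^2$. Fix $\eta$ so small that $C\eta^2\le\eta/2$. In case (ii) we get $|\hat V|\le\eta/2$. In case (i) we get $\hat V\ge-\eta/2$, and $\hat V\ge2c_*$ on an interval of length $c_*$.

\emph{Step 2: general $G$.} Put $V=V_1(\cdot-y_1)+V_2(\cdot-y_2)$ and
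\[
V^+(x)=\sup_y\big(V(y)-8A|x-y|\big),\qquad V^-(x)=\inf_y\big(V(y)+8A|x-y|\big).
\]
These functions are $8A$-Lipschitz, they are supported in $[y_0,y_0+4A]$, and $-A\le V^-\le V\le V^+\le\eta$. If both inputs have value $0$, then both $V^\pm$ are in case (i). Otherwise $V\le-c_*$ on an interval of length $c_*$. Then $V^\pm\le-c_*$ on its middle half, so both are in case (ii).

Let $M\ge8A$ be a Lipschitz constant of $W$, and put $\delta=TM\delta_0$. By comparison, $U$ lies between the solutions with data $V^\pm+W_r$. By (P4), these are within $\delta$ of the corresponding solutions in Step 1. If $\delta\le H\eta/2$, all the required inequalities for the output follow.

It remains to bound the supports. On the left this follows from (P2). On the line $x=2\rho X$, both $U$ and the earlier evolution of $W$, over the times $[1-r,1]$, are at most $\delta$ in modulus. To the right of this line $W$ vanishes. For small $\delta_0$ we have $G'\le1/T$ on $[-\delta,\delta]$. Then
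\[
\delta\,(2\rho X+1+t/T-x)_+
\]
is a supersolution, and its negative is a subsolution. Comparison on $x\ge2\rho X$ shows that $W_r$ and $U$ vanish for $x\ge2\rho X+2$. Finally, $2\rho X+2\le AX$.
\end{proof}

\subsection{Evaluation of formulas}

\begin{Thm}\label{formula}
Let $G$ be analytic near $0$ with $G(p)=p^m+O(p^{m+1})$, and let $\gamma>0$ be small. There is $C=C(G,\gamma)$ with the following property. For every formula $\varphi(\omega_1,\dots,\omega_s)$ of depth $D\ge1$, there are numbers $w,h\ge C^{-D}$ with $Aw\le\gamma$, and Lipschitz data
\[
U(0,x,\omega)=\bar U(x)+\sum_{j=1}^s\omega_j\Psi_j(x)
\]
for \eqref{hj}, supported in $[0,Aw]$, such that:
\begin{itemize}
\item for $\omega\in[0,1]^s$, the maximum norm and the total variation of $U_x(0,\cdot,\omega)$ are at most $\gamma$;
\item for $\omega\in\{0,1\}^s$, the function $x\mapsto h^{-1}U(1,wx,\omega)$ is a signal of value $\varphi(\omega)$.
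\end{itemize}
If $\varphi$ has no negations, then all $\Psi_j\ge0$.
\end{Thm}

\begin{proof}
Make the formula a complete tree by using $a=a\wedge a$. Write $a\downarrow b$ for NOR, and substitute
\[
a\wedge b=(a\downarrow a)\downarrow(b\downarrow b),\qquad a\vee b=(a\downarrow b)\downarrow(a\downarrow b).
\]
This gives a complete NOR tree of depth $2D$ with the same literals.

Modify $G$ away from $0$ so that $G'\ge0$ on $\bbR$. This does not affect solutions with small slopes. Put $G_P(p)=P^{-m}G(Pp)$, which satisfies \eqref{close} for all small $P>0$. We first work with the flux $G_P$. Measure time, length and height in the \emph{level-$k$ units} $T^k$, $X^k$ and $H^k$. In these units the flux is $G_{P(H/X)^k}$. We take $P=C_0^{-D}$, with $C_0$ so large that all these fluxes, $0\le k\le2D$, satisfy \eqref{close}.

Fix a piecewise linear signal $V_*\ge0$ of value $1$. Give a leaf the datum $\omega_jV_*$ or $(1-\omega_j)V_*$, according to its literal. If the children of a node at level $k+1$ have data $E_1$ and $E_2$, give the node the datum
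\[
E_1(x-y_1X^k)+E_2(x-y_2X^k)+(-1)^{k+1}H^kW(x/X^k).
\]

Let $\omega\in\{0,1\}^s$, and start the evolution at time $0$. We claim that the solution for a node at level $k$ is supported in $[0,AX^k]$ up to time $T^k-1$. We also claim that at that time it is, in level-$k$ units, a signal whose value is $(-1)^k$ times the Boolean value of the node.

The claims hold for $k=0$. For a node at level $k+1$, the three summands stay apart up to time $T^k-1$, so they evolve independently. In level-$k$ units the third summand has then evolved for time $r=1-T^{-k}$. The time remaining until $T^{k+1}-1$ is $T-1$ in these units. Proposition \ref{gate} now gives the claims at level $k+1$.

Let $\hat U$ be the solution for the root. Put $\ell=P^{m-1}/(T^{2D}-1)$ and
\[
U(t,x)=P\ell\,\hat U(P^{m-1}t/\ell,\,x/\ell),\qquad w=\ell X^{2D},\quad h=P\ell H^{2D}.
\]
Then $U$ solves \eqref{hj} with flux $G$ and has the stated output at time $1$. Its datum has at most $2\cdot4^D$ summands. The derivative of each has maximum norm and variation at most $CP\max(1,H/X)^{2D}$. Increasing $C_0$ gives the bounds by $\gamma$. The lower bounds on $w$ and $h$ are then immediate. Finally, $\omega$ enters only through the leaves, which gives the last assertion.
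\end{proof}

\section{Approximation by networks of fixed depth}\label{sec:main}

In this section constants may depend on $f$ and $d$.

\subsection{Fluxes of Burgers type}
As in \cite{DaM}, we turn the Lax--Oleinik formula into a network.

\begin{Thm}\label{upper}
Let $f$ be of Burgers type. For all admissible data and all $\epsilon\in(0,1)$, there is a network with three hidden layers and size at most $Cs\epsilon^{-C}$ such that $e(\omega)\le\epsilon$ for every $\omega\in[0,1]^s$.
\end{Thm}

\begin{proof}
After a rotation and a Galilean translation, the equation is $u_t+g(u)_{x_1}=0$ with $g$ convex. Replace the data by their averages on a grid of small mesh $\Delta x$. These averages are still affine in $\omega$. By $L^1$ contraction and the BV bound, the cell averages of the new solution at time $1$ are within $O(\Delta x)$ of $u(1,\cdot,\omega)$ in $L^1$ on bounded sets.

On a row of cells parallel to the $x_1$ axis, let $U_0$ be the primitive of the new data that vanishes at $x_1=0$. With $g^*(v)=\max_{|p|\le1}(pv-g(p))$, we have
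\begin{equation}\label{hl}
U(1,x_1,\omega)=\min_{|y-x_1|\le C}\big(U_0(y,\omega)+g^*(x_1-y)\big).
\end{equation}
The bracket is bounded, affine in $\omega$, and $2$-Lipschitz in $y$. Restrict $y$ to a grid of mesh $\delta=\Delta x^2$. If $\theta_k=\theta_0+k\delta$ and all $z_i\in[\theta_0,\theta_N]$, then
\begin{equation}\label{min}
\Big|\min_iz_i-\theta_0-\sum_{k=1}^N\Big(\delta-\sum_i(\theta_k-z_i)_+\Big)_+\Big|\le\delta .
\end{equation}
So two hidden layers compute \eqref{hl} up to $O(\Delta x^2)$. Difference quotients give, for each cell $Q$, a value $v_Q(\omega)\in[-2,2]$ within $O(\Delta x)$ of the cell average.

The $\ell^1$ distance from $x$ to $Q$ is a sum of $2d$ ReLU units. Summing over the cells that meet the domain, put
\[
\cN(x,\omega)=-2+\sum_Q\big(v_Q(\omega)+2-4\delta^{-1}\operatorname{dist}_1(x,Q)\big)_+ .
\]
This function is bounded. It equals $v_Q$ on $Q$, except within distance $\delta$ of the cell faces, a set of measure $O(\Delta x)$. Take $\Delta x$ to be a small multiple of $\epsilon$.
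\end{proof}

\subsection{All other fluxes}

\begin{Thm}\label{lower}
Let $f$ be analytic and not of Burgers type. There is $C$ such that for every $n\ge2$ there are admissible data with $s\le Cn\log n$ parameters and the following property. If a network with $L\ge1$ hidden layers and size $S$ satisfies
\begin{equation}\label{mean}
2^{-s}\sum_{\omega\in\{0,1\}^s}e(\omega)\le n^{-C},
\end{equation}
then the word problem of length $n$ has a threshold circuit of depth at most $CL$ and size at most $(nS)^C$.
\end{Thm}

\begin{proof}
\emph{The data.} Split $\omega$ into $n$ blocks of $l=\lceil\log_2n\rceil+8$ bits. Read each block, modulo $120$, as a permutation of five letters. Let $\varphi(\omega)=1$ when their product is the identity. Decoding the blocks and multiplying along a balanced tree gives a formula of depth $O(\log n)$.

Apply Theorem \ref{formula} to $\varphi$ and to the function $G$ of Lemma \ref{inflection}. With $x_c$ the center of $[0,1]^d$, put
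\begin{equation}\label{planar}
z(t,x)=\nu\cdot(x-x_c)-c_f(t-1),\qquad u(t,x,\omega)=u_*+U_z(t,z(t,x),\omega).
\end{equation}
This is an entropy solution of \eqref{cl}. Its data are admissible when $\gamma$ is small.

\emph{Reading the answer.} Let $z_i=ic_*w$ for $1\le i\le A/c_*$. Let $Q_i$ be the set of points with $0\le z(1,x)\le z_i$ that lie within distance $1/4$ of the line $x_c+\bbR\nu$. For small $\gamma$, these sets lie in $[0,1]^d$. For a constant $c_\nu>0$,
\[
\int_{Q_i}\big(u(1,x,\omega)-u_*\big)\,dx=c_\nu U(1,z_i,\omega).
\]
Put $\Delta=c_\nu c_*h$, which is at least an inverse power of $n$. The largest of these integrals is at least $\Delta$ if $\varphi(\omega)=1$, and at most $\Delta/4$ if $\varphi(\omega)=0$.

Clip $\cN$ to $[-1,1]$. This adds one layer and does not increase the error. If $C$ is large, \eqref{mean} and Markov's inequality give $e(\omega)\le\Delta/8$ for all but a fraction $10^{-3}$ of $\{0,1\}^s$.

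Sample $O(s/\Delta^2)$ uniform points in $[0,1]^d$. By Hoeffding's inequality and a union bound, some choice of points makes the sample mean of $\mathbf 1_{Q_i}(\cN-u_*)$ accurate to $\Delta/8$, for all $i$ and all $\omega\in\{0,1\}^s$. Fix these points and absorb them into the biases. Rounding all numbers to $(nS)^C$ binary digits changes the sample means by at most $\Delta/16$.

The largest computed mean is then at least $11\Delta/16$ or at most $9\Delta/16$, according to $\varphi(\omega)$, whenever $e(\omega)\le\Delta/8$. By (C1), each layer of the network and the final test take constant depth. We obtain a threshold circuit of depth $O(L)$ and size polynomial in $nS$ that computes $\varphi$ on all but a fraction $10^{-3}$ of its inputs.

\emph{Removing the errors.} We use Kilian's randomization \cite{Kil}. Given permutations $g_1,\dots,g_n$, let $\pi_0=\pi_n$ be the identity and choose $\pi_1,\dots,\pi_{n-1}$ independently and uniformly. The tuple $(\pi_{i-1}^{-1}g_i\pi_i)_i$ is uniform among the tuples with the same product. Encode each entry by a uniformly chosen block that represents it.

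Relative to the uniform law on $\{0,1\}^s$, the resulting $\omega$ has density at most $120\,(1-120\cdot2^{-l})^{-n}\le240$. So the circuit answers correctly with probability at least $0.76$. The majority of $O(n)$ independent trials errs with probability less than $120^{-n}$. Hence one choice of the random variables works for every input. For that choice, each encoded bit depends on a single $g_i$. The encoding therefore adds only constant depth.
\end{proof}

Say that \emph{fixed depth suffices} for $f$ if there are $L$ and $C$ such that, for all $s$, all admissible data and all $\epsilon\in(0,1)$, some network with $L$ hidden layers and size at most $C(s/\epsilon)^C$ has error at most $\epsilon$. Theorems \ref{upper} and \ref{lower}, together with (C2), give the classification.

\begin{Cor}\label{dichotomy}
Assume $\TC\ne\NC$, and let $f$ be analytic. Then fixed depth suffices for $f$ if and only if $f$ is of Burgers type. This holds whether the error is the supremum of $e$ over $[0,1]^s$ or its mean over $\{0,1\}^s$.
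\end{Cor}

\begin{Rmk}
The lower bound applies to $u^3$ and to the Buckley--Leverett flux $u^2/(u^2+(1-u)^2)$. In two dimensions it applies to $(u^2/2,u^4/4)$, although both components are convex.
\end{Rmk}

\begin{Rmk}
The proof of Theorem \ref{lower} evaluates the approximation only at fixed points $x$. It therefore applies to any measurable approximation which, for each $x$, is a network in $\omega$ with $L$ hidden layers and size $S$. This includes the discontinuous element ansatz of \cite{CJL} with ReLU networks, on any mesh.
\end{Rmk}

\begin{Rmk}
Some complexity hypothesis is needed for the mean error in Corollary \ref{dichotomy}. On Boolean $\omega$, a monotone scheme computes the cell values to accuracy $\epsilon$ by a Boolean circuit of polynomial size. If $\mathsf{P/poly}=\TC$, that circuit could be replaced by a network of fixed depth. An unconditional lower bound would thus separate these two classes. See \cite{VS} for related barriers.
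\end{Rmk}

\subsection{Monotone networks}
Let $d=1$. Consider $\cU_t+f(\cU_x)=0$ with data $\cU_0=\bar{\cU}+\sum_j\omega_j\Psi_j$. Call the data \emph{ordered} if all $\Psi_j\ge0$, $|\cU_0|\le1+|x|$, and $\partial_x\cU_0$ is admissible. By comparison, $\cU$ is then nondecreasing in $\omega$.

A \emph{monotone network} preserves this order by construction. Its weights are nonnegative and its biases are arbitrary. Each neuron may use any nondecreasing $1$-Lipschitz activation that vanishes at $0$. For these networks we define the size as the number of neurons plus the largest modulus of a weight or bias.

\begin{Thm}\label{monotone}
Let $d=1$ and let $f$ be analytic.
\begin{itemize}
\item[(a)] Suppose that $f$ is convex or concave on $[-1,1]$. For all ordered data, $x\in[0,1]$ and $\epsilon\in(0,1)$, a monotone network with two hidden layers and size $O(\epsilon^{-2})$ approximates $\omega\mapsto\cU(1,x,\omega)$ within $\epsilon$ on $[0,1]^s$.
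\item[(b)] Otherwise, for every $L$ there are $c,C>0$ such that, for infinitely many $s$, there are ordered data and a point $x\in[0,1]$ with the following property. Every monotone network with $L$ hidden layers that approximates $\cU(1,x,\cdot)$ within $s^{-C}$ at every point of $\{0,1\}^s$ has size at least $\exp(s^c)$.
\end{itemize}
\end{Thm}

\begin{proof}
(a) For convex $f$, use \eqref{hl} and \eqref{min} with $\delta$ a small multiple of $\epsilon$. With the activations $\min(z,0)$ and $z_+$, all weights are nonnegative. The concave case is the same, with a maximum in place of the minimum.

(b) Take the function $\varphi$ from (C3) with $k=L+2$. It has a formula without negations of depth $O(k\log s)$. Let $z$ be as in \eqref{planar}. Apply Theorem \ref{formula} with the flux $G(p)$ if $\nu>0$, and with $-G(-p)$ if $\nu<0$. In both cases
\[
\cU(t,x,\omega)=u_*x-f(u_*)t+|\nu|^{-1}U(t,z(t,x),\omega)
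\]
is a solution, and its data are ordered when $\gamma$ is small.

Define $x_i\in[0,1]$ by $z(1,x_i)=ic_*w$, for $1\le i\le A/c_*$. Then $\varphi$ is the OR of threshold tests on the values $\cU(1,x_i,\omega)$. It remains so if each value is perturbed by at most $\Delta=c_*h/(4|\nu|)$. Choose $C$ with $s^{-C}\le\Delta/2$, and suppose that each $x_i$ has a monotone network of size at most $S$ with error $s^{-C}$.

In these networks, the inputs of the neurons and the amplification of errors are bounded by $(sS)^{O(L)}$. Replace each activation, on the relevant range, by a nondecreasing staircase with steps of height $\Delta(sS)^{-O(L)}$. This changes the outputs by at most $\Delta/2$. A staircase is a constant plus a positive combination of threshold gates.

Adding the final tests and the OR gives a monotone threshold circuit for $\varphi$ of depth $L+2$. It has at most $(sS)^{C_L}$ gates, where $C_L$ depends only on $f$ and $L$. By (C3), $S\ge\exp(s^c)$ for some $c>0$ and all large $s$ under consideration. So one of the points $x_i$ has the stated property.
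\end{proof}

\section{Conclusions}\label{sec:conclusion}

Near any inflection point of finite order, a scalar conservation law evaluates Boolean formulas, with a constant loss of scale per level. Assuming $\TC\ne\NC$, this shows that the analytic fluxes for which ReLU networks of fixed depth overcome the curse of dimensionality in the random space are exactly those of Burgers type. For monotone networks approximating the primitive in one dimension, the same borderline holds unconditionally. Good performance of a fixed-depth solver on Burgers' equation therefore need not carry over to other fluxes.

The lower bounds concern the worst admissible data, which contain many length scales. The mean error is taken over Bernoulli parameters, and we do not prove a bound for the mean over the uniform law on $[0,1]^s$. We also do not determine how fast the depth must grow when the size is polynomial.

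\end{document}
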